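# COVERING WALKS GOVERN SECOND-ORDER COMPLEXITY WHEN THE CRITICAL GRAPH SPLITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When experiments are the edges of a directed graph, collecting evidence $b$ against every alternative takes $b/C$ expected steps to first order. A recent rank dichotomy gives excess $O(\log b)$ at full rank and $\Theta(\sqrt b)$ when a noisy direction is missing. It assumes that every alternative is active and that the critical graph is strongly connected. We remove both assumptions and determine the full-rank excess up to a bounded term. Under the componentwise form of the same noise condition, the optimal expected time is
$$\frac bC+\frac{\gamma}{C}\log_2\log b+O(1).$$
Here $\gamma$ is the least average slack of a cyclic sequence of walks, each visiting enough critical components to span the evidence space. It vanishes exactly when one component spans, so the earlier $O(\log b)$ improves to $O(1)$. The upper bound needs no noise condition. Without that condition there are infinitely many further regimes: the excess can grow like any level $\log\log b,\ \log^* b,\ \log^{**}b,\dots$ of the inverse Ackermann hierarchy, or like its square root.

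## 1 INTRODUCTION

An optimal long-run allocation of experiments need not be connected. A mobile sensor may have to divide its time among distant sites, and the trips between them are invisible in the first-order rate. Each trip nevertheless costs samples. Since the evidence collected at one site is random, it can create a deficit that only another site can repair.

Anonymous (2027) models access by a directed multigraph and calls an edge critical when it has zero slack in the first-order linear program. Theorem 6 of that paper assumes a full-support dual optimum and a strongly connected critical graph. It gives excess $O(\log b)$ when the drifts of the critical cycles have full rank, and $\Theta(\sqrt b)$ when they miss a direction that is noisy on every cycle. Several critical components, inactive alternatives and degenerate noise are left open.

With several components, rank no longer determines the order of the excess. A walk through components whose drifts span can reduce a deficit of size $n$ to roughly $\sqrt n$. Under nondegenerate noise, no other walk does so with appreciable probability. A policy must therefore pay for about $\log_2\log b$ spanning walks.

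**Contributions.** First, we prove the expansion in the abstract, with an explicit coefficient and a bounded remainder (Theorem 4). The same theorem gives a necessary and sufficient condition for $\Theta(\sqrt b)$ excess on every access graph. Under the noise condition alone, the dichotomy becomes a complete trichotomy (Corollary 5).

Second, the coefficient depends on the noncritical edges. Systems with the same critical graph can have different coefficients, and computing the coefficient is NP-hard (Proposition 6).

Third, degenerate noise produces two infinite hierarchies of regimes (Theorem 7). One has full rank and two critical components. The other has a strongly connected critical graph and one missing direction.

**Relation to prior work.** For freely repeatable experiments, Keener (1984) identifies a Gaussian correction and Lalley & Lorden (1986) obtain bounded excess under an inward drift condition. The closest recent work in that setting is Peng & Cheng (2026). They show that the only orders through five hypotheses are $1$, $\log b$, $b^{1/4}$ and $\sqrt b$, and that six hypotheses allow a continuum of powers. They also show that an unbounded excess of order $o(\sqrt b)$ requires multiple primal optima and multiple dual optima. Under dynamic access, new orders appear with three hypotheses, a unique optimal flow and a unique multiplier. Theorem 4(c) and Corollary 8 extend arguments of Peng & Cheng to graphs. Our main new results are Theorems 4(a,b) and 7.

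Vaidhiyan & Sundaresan (2015) study switching costs at first order. Stage lengths that shrink by square roots come from multistage testing (Lorden, 1983; Bartroff, 2007), and related schedules give $O(\log\log T)$ switches in stochastic bandits (Cesa-Bianchi et al., 2013). Our lower bound uses a variant of the martingale delocalization estimates of Gurel-Gurevich et al. (2014) and Armstrong & Zeitouni (2016). The use of a self-similar test function follows the latter. The recursion behind Theorem 7 resembles the top-down analysis of path compression by Seidel & Sharir (2005).

## 2 PROBLEM SETUP AND FIRST-ORDER BENCHMARK

### 2.1 Certification on an access graph

We use the model of Anonymous (2027). Fix a true hypothesis and $r$ alternatives. Probabilities refer to the true hypothesis unless indicated otherwise. A causal policy walks on a finite directed multigraph $G=(\mathcal Z,E)$, taking edge $E_t$ to state $Z_t$ at time $t$. Each use of an edge $e$ produces a fresh copy of a log-likelihood-ratio vector $X_e\in\mathbb R^r$, with mean $d(e)\ge0$. Write $X_t$ for the vector observed at time $t$, and set
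$$S_t=\sum_{s\le t}X_s,\qquad T=T_b=\inf\{t:\min_jS_t^j\ge b\},\qquad V(b)=\inf_\pi\mathbb E^\pi T_b .$$

Let $\mathbf D$ be the matrix with columns $d(e)$. A *flow* is a nonnegative circulation of total mass one. The first-order rate and the excess are
$$C=\max_{w\text{ a flow}}\ \min_j(\mathbf Dw)_j,\qquad \mathcal E(b)=V(b)-b/C .$$

**Standing assumptions.** The graph $G$ is strongly connected, $C>0$, and $|X_e|\le L$ almost surely. Norms are Euclidean. Constants $K,c>0$ depend only on the system and may change from line to line.

### 2.2 A strictly complementary solution

An optimal dual solution consists of a probability vector $\lambda$ and a potential $h$ with nonnegative slacks
$$\Delta(e)=C-\lambda^\top d(e)-h(z')+h(z),\qquad e:z\to z'.$$
Every linear program with an optimum has a strictly complementary optimal pair (Goldman & Tucker, 1956). We therefore fix an optimal flow $w^\circ$ and an optimal $(\lambda,h)$ such that
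$$w^\circ_e>0\iff\Delta(e)=0,\qquad (\mathbf Dw^\circ)_j>C\iff\lambda_j=0. \tag{1}$$
Edges with zero slack are *critical*. They are exactly the edges that are tight for every dual optimum, and they support every optimal flow. Alternatives in $J=\{j:\lambda_j>0\}$ are *active*. A subscript $J$ denotes restriction to these coordinates.

## 3 THE COMPONENT STRUCTURE OF THE CRITICAL GRAPH

### 3.1 Spanning families

The critical edges form the support of a circulation. They therefore split into vertex-disjoint strongly connected graphs, which we call *components*. All cycles below are simple and directed. For a critical cycle $c$, put $d_c=\sum_{e\in c}d(e)_J$.

Subtract a small multiple of every critical cycle from $w^\circ$ and decompose the remainder into cycles. This gives weights $\omega_c>0$, one for every critical cycle, with
$$w^\circ/C=\sum_c\omega_c\mathbf 1_c,\qquad \mathbf 1_J=\sum_c\omega_cd_c. \tag{2}$$

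For a family $F$ of components, let $\mathcal L(F)\subseteq\mathbb R^J$ be the span of the drifts $d_c$ of its cycles. Call $F$ *spanning* if $\mathcal L(F)=\mathbb R^J$. Let $\mathcal L$ be the span for the family of all components. The system has *full rank* if $\mathcal L=\mathbb R^J$. Since $\mathbf 1_J\in\mathcal L$, this agrees with the relative rank condition of Anonymous (2027) under that paper's assumptions.

### 3.2 The covering rate

Assume full rank. A walk *meets* a component if it visits one of its states. It is *spanning* if the components it meets form a spanning family. Let $\rho(z,z')$ be the least total slack of a spanning walk from $z$ to $z'$. The *covering rate* is the minimum cycle mean of $\rho$:
$$\gamma=\min_{1\le p\le|\mathcal Z|}\ \ \min_{z_0,\dots,z_p=z_0}\ \frac1p\sum_{i=1}^p\rho(z_{i-1},z_i). \tag{3}$$

**Lemma 1.**

1. *The edges of a walk with total slack $D$ can be partitioned into cycles of the components it meets and at most $K(1+D)$ other edges.*
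2. *Every nonnegative circulation $f$ can be executed from any state: some walk from that state has edge counts $f+O(1)$.*
3. *At full rank, a concatenation of $n$ spanning walks has slack at least $\gamma(n-|\mathcal Z|)$. Moreover, $\gamma=0$ if and only if a single component is spanning.*

### 3.3 Noise in missing directions

The sharp lower bound uses the following condition.

**(N)** *For every nonspanning family $F$ there is $v\in\mathcal L(F)^\perp$ such that $\sum_{e\in c}\operatorname{Var}(v^\top(X_e)_J)>0$ for every cycle $c$ of $F$.*

It holds, for example, when the increment around each critical cycle has nonsingular covariance on $J$. Under the assumptions of Anonymous (2027, Theorem 6), it is vacuous at full rank. At deficient rank it is exactly the hypothesis of part (b) of that theorem.

Let $P$ be the orthogonal projection of $\mathbb R^J$ onto $\mathcal L^\perp$. An edge is *silent* if $P(X_e-d(e))_J=0$ almost surely. A flow is silent if it uses only silent edges.

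## 4 DECOMPOSING THE EXCESS STOPPING TIME

Define the active deficit, its weighted mean, and the accumulated slack:
$$x_t=(b\mathbf 1-S_t)_J,\qquad y_t=\lambda_J^\top x_t,\qquad D_t=\sum_{s\le t}\Delta(E_s).$$
With the martingale $\mathcal M_t=\sum_{s\le t}\lambda^\top(X_s-d(E_s))$, summing the slacks gives
$$Ct=b-y_t+D_t+h(Z_t)-h(Z_0)-\mathcal M_t. \tag{4}$$
Put $U=-y_T\ge0$. Since $x_T\le0$ and $\lambda_J>0$, we have $|x_T|\le KU$. When $\mathbb ET<\infty$, optional stopping yields the accounting identity of Anonymous (2027):
$$C\,\mathbb ET-b=\mathbb E[U+D_T]+O(1), \tag{5}$$
uniformly over policies. In particular, $\mathcal E(b)\ge-K$.

Two consequences of (4) will be used. The first lets a policy stop near the target. The second charges a policy for straying far from it.

**Lemma 2 (Completion).** *For every policy and integrable stopping time $\tau$,*
$$V(b)\le\mathbb E\tau+K\,\mathbb E\big[1+|(b\mathbf 1-S_\tau)_+|\big],$$
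*and hence*
$$C\mathcal E(b)\le\mathbb ED_\tau+K\,\mathbb E\big[1+|x_\tau|+|(b\mathbf 1-S_\tau)_+|\big].$$

**Lemma 3 (Escape cost).** *There is a constant $A$ with the following property. If $\mathbb ET<\infty$, $\sigma\le T$ is a stopping time and $n\ge1$, then*
$$\mathbb E[U+D_T-D_\sigma\mid\mathcal F_\sigma]\ge n\quad\text{on }\{y_\sigma\le n,\ |x_\sigma|\ge An\}.$$

Appendix A.1 proves Lemmas 1–3.

## 5 SECOND-ORDER CONSEQUENCES OF THE COMPONENT STRUCTURE

**Theorem 4.** *Under the standing assumptions, as $b\to\infty$:*

(a) *At full rank,*
$$V(b)\le\frac bC+\frac\gamma C\log_2\log b+O(1).$$
*In particular, $V(b)=b/C+O(1)$ if a single component is spanning.*

(b) *At full rank and under* (N),
$$V(b)=\frac bC+\frac\gamma C\log_2\log b+O(1).$$

(c) *If no optimal flow is silent, then $\mathcal E(b)=\Theta(\sqrt b)$. Otherwise $\mathcal E(b)=O(b^{1/4})$.*

**Corollary 5 (Trichotomy).** *Under* (N),
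$$\mathcal E(b)=\begin{cases}O(1),&\text{if one component is spanning},\\[2pt] (\gamma/C)\log_2\log b+O(1)\text{ with }\gamma>0,&\text{if the rank is full but no component is spanning},\\[2pt] \Theta(\sqrt b),&\text{if the rank is deficient}.\end{cases}$$

The first two lines follow from Theorem 4 and Lemma 1. For the third, apply (N) to the family of all components. Every critical cycle then contains a nonsilent edge, so no optimal flow is silent. The corollary contains both rates in Anonymous (2027, Theorem 6), with $O(\log b)$ replaced by $O(1)$.

**Operational test.** A strictly complementary solution gives $J$, the components and the slacks. Rank calculations then select the line of Corollary 5. In the middle case, $\rho$ is a shortest-path distance on pairs consisting of a state and the family met so far. The algorithm of Karp (1978) computes $\gamma$ from $\rho$.

**Proof mechanism.** The upper bound follows an optimal periodic sequence of spanning walks. Each walk aims at a point inside the cone of drifts available to the next one, at a scale slightly above the current noise. The lower bound cuts an arbitrary trajectory at scales slightly below the noise. A stage that is not spanning must incur a cost exceeding that of all later stages, or see a martingale end in an unusually short interval. The probabilities of the latter events have a bounded sum, which gives the bounded remainder. The proofs are in Appendices A.2–A.5.

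## 6 SAME CRITICAL GRAPH, DIFFERENT COEFFICIENT, AND FURTHER REGIMES

Our examples use independent bits. Fix distinct $p_0,p_1\in(0,1)$. A *bit for $j$* has law $\mathrm{Bern}(p_1)$ under alternative $j$ and $\mathrm{Bern}(p_0)$ under every other hypothesis. It changes only coordinate $j$ of $S$, by a nondegenerate increment of mean $d=D_{\rm KL}(\mathrm{Bern}(p_0)\|\mathrm{Bern}(p_1))$.

### 6.1 Travel between sites

Let $\mathcal R$ be a connected undirected graph on $\{1,\dots,r\}$, with $r\ge2$. Moving along an edge of $\mathcal R$ takes one step and gives no information. At site $j$, a loop draws two bits for $j$ and one bit for every other alternative.

**Proposition 6.** *If $W(\mathcal R)$ is the length of a shortest walk visiting all sites, then*
$$V(b)=\frac{rb}{(r+1)d}+W(\mathcal R)\log_2\log b+O(1).$$

*Proof.* The loop drifts $d(\mathbf 1+\mathbf e_j)$ form a basis, and their covariances are nonsingular. Uniform loop weights, uniform $\lambda$ and $h=0$ are optimal and satisfy (1), with $C=(r+1)d/r$. Each site is a component, and each move has slack $C$. A walk is spanning exactly when it visits every site, so $\gamma\ge CW(\mathcal R)$. Alternating a shortest such walk with its reversal gives equality. Apply Theorem 4(b). □

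For $r\ge4$, a path and a star have the same critical graph and the same number of edges. Their coefficients are $r-1$ and $2r-4$. In general $W(\mathcal R)=r-1$ exactly when $\mathcal R$ has a Hamiltonian path, so computing $\gamma/C$ is NP-hard.

### 6.2 A Toll/Leak pair at every level

For $n\ge0$, define
$$\alpha_0(n)=\sqrt n,\qquad \alpha_{j+1}(n)=\min\{t\ge0:\alpha_j^{\circ t}(n)\le2\},$$
where $\circ t$ denotes $t$-fold iteration. These functions are nondecreasing and unbounded, and $\alpha_{j+1}\le\alpha_j$. We have $\alpha_1=\Theta(\log\log n)$, $\alpha_2=\Theta(\log^*n)$, and so on through the inverse Ackermann hierarchy.

Fix $k\ge1$ and take $2k$ alternatives. Experiment $a_1$ draws two bits for alternative 1 and one for alternative 2. For $2\le s\le2k$, experiment $a_s$ draws two bits for $s$ and one for $s-1$.

The states are $z_0,\dots,z_k$, and the walk starts at $z_0$. The *bridge* $g_j$ is a pair of opposite edges between $z_{j-1}$ and $z_j$. Place the experiments as follows.

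| Location | Experiment |
|---|---|
| loop at $z_0$ | $a_1$ |
| loop at $z_1$ | $a_2$ |
| loop at $z_j$, $2\le j\le k$ | $a_{2j-1}$ |
| both edges of $g_j$, $1\le j<k$ | $a_{2j+2}$ |

In $\mathrm{Toll}_k$, the last bridge $g_k$ gives no information. In $\mathrm{Leak}_k$, there is one more alternative, $2k+1$, which agrees with alternative $2k$ on every $a_s$. Each crossing of $g_k$ then draws three bits for $2k$ and three separate bits for $2k+1$.

**Theorem 7.** *For every $k\ge1$, both systems have rate $C=3d/(2k)$ and a full-support multiplier. $\mathrm{Toll}_k$ has full rank and two components. $\mathrm{Leak}_k$ has a strongly connected critical graph and one missing direction. Their excesses are*
$$\mathcal E_{\mathrm{Toll}_k}(b)=\Theta(\alpha_k(b)),\qquad \mathcal E_{\mathrm{Leak}_k}(b)=\Theta\big(\sqrt{\alpha_k(b)}\big).$$

Removing a deficit of size $n$ in the first $2j$ coordinates takes about $\alpha_j(n)$ crossings of $g_j$. The noise of those crossings must be repaired at $z_{j+1}$, and that repair disturbs the first $2j$ coordinates again. Each additional level thus iterates the preceding one. Toll pays for every crossing of the last bridge, while Leak pays for their accumulated noise. Appendix B gives the proof. For $k\ge2$, Toll shows that (N) cannot be dropped from Theorem 4(b).

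### 6.3 Fixed-confidence consequence

Let $V^{\rm fc}(\delta)$ be the least expected duration under the fixed true hypothesis, over tests that terminate and err with probability at most $\delta$ under every hypothesis.

**Corollary 8.** *Suppose the laws on each edge are mutually absolutely continuous, and any two hypotheses differ on some edge. Then $V^{\rm fc}(\delta)=V(\log(1/\delta))+O(1)$. All the preceding expansions therefore hold at fixed confidence.*

The proof is in Appendix C.

**Discussion.** At full rank, the excess never exceeds order $\log\log b$. Under (N), its coefficient is the value of a deterministic routing problem. Theorem 7 shows that no finite list of orders covers degenerate noise, even at full rank. We do not classify all such systems or compute the coefficient of $\sqrt b$. As in Anonymous (2027), the fixed-confidence test may be tuned to the hypothesis at which its duration is measured.

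## A PROOFS FOR SECTIONS 3–5

### A.1 Proofs of Lemmas 1–3

*Lemma 1.* Delete cycles from the walk until a simple path remains. Positive slacks are bounded away from zero, so at most $KD$ deleted cycles contain a noncritical edge. Each cycle, and the remaining path, has at most $|\mathcal Z|$ edges. This proves part 1.

For part 2, decompose $f$ into cycles, round their multiplicities down, and join them by shortest paths.

For part 3, apply cycle deletion to the sequence of endpoints of the $n$ walks. All but at most $|\mathcal Z|$ of the walks fall into cycles whose mean slack is at least $\gamma$. If $\gamma=0$, some spanning walk has no noncritical edge, so it meets only one component. Conversely, the empty walk at a state of a spanning component is spanning. □

*Lemma 2.* After $\tau$, repeat a closed walk containing every edge. Since $C>0$ and $d(e)\ge0$, every coordinate has positive drift per tour. After $n\ge K(1+|(b\mathbf 1-S_\tau)_+|)$ tours, Hoeffding's inequality bounds the probability of a remaining deficit by $re^{-cn}$. Summing proves the first inequality. Optional stopping in (4) gives the second. □

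*Lemma 3.* Denote the conditional expectation by $R$. On $\{y_\sigma\le n\}$, optional stopping in (4) gives $C\,\mathbb E[T-\sigma\mid\mathcal F_\sigma]\le n+R+K$. Also $|x_\sigma|\le KU+L(T-\sigma)$. Taking conditional expectations yields $|x_\sigma|\le K'(n+R)$. Choose $A=2K'$. □

### A.2 Proof of Theorem 4(a)

Repeat a minimizer of (3) periodically. This gives consecutive spanning walks $\Gamma_1,\Gamma_2,\dots$, of which the first $n$ have total slack at most $\gamma n+K$. Let $\Gamma_0$ lead from the initial state to the start of $\Gamma_1$ and meet every component.

Let $\mathcal C_k$ be the set of cycles in the components met by $\Gamma_k$, and put $u_k=\sum_{c\in\mathcal C_k}d_c$. These drifts span $\mathbb R^J$, and only finitely many sets $\mathcal C_k$ occur. Hence there is $\varepsilon>0$ such that, for all $k$ and $n>0$,
$$|x-nu_k|\le\varepsilon n\quad\Longrightarrow\quad x=\sum_{c\in\mathcal C_k}t_cd_c\ \text{ for some }t_c\in[0,2n]. \tag{6}$$

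For a large fixed integer $k_0$, set
$$\ell=\log_2\log b,\qquad N=\lfloor\ell\rfloor-k_0,\qquad s_k=\ell-k,\qquad n_k=\exp(2^{s_k}+2s_k).$$
Then $n_0\ge b$, $n_1=o(b)$ and $n_N=O(1)$. For $k<N$,
$$n_{k+1}^2/n_k=e^{2s_k-4},\qquad n_{k+1}/n_k\le\exp(-2^{k_0}). \tag{7}$$

**The policy.** In round $k=0,\dots,N-1$, let $x$ be the current active deficit and write
$$x-n_{k+1}u_{k+1}=\sum_{c\in\mathcal C_k}t_cd_c,\qquad 0\le t_c\le Kn_k. \tag{8}$$
Follow $\Gamma_k$. For each $c\in\mathcal C_k$, insert a closed detour that traverses $c$ exactly $\lfloor t_c\rfloor$ times, using shortest connecting paths within its component. Detours incur no slack.

The round *succeeds* if the new active deficit is within $\varepsilon n_{k+1}/2$ of $n_{k+1}u_{k+1}$. In round 0 we also require $S^j\ge(1+\eta)b$ for every $j\notin J$. Here $\eta>0$ is chosen by (1) so that $(\mathbf Dw^\circ)_j/C\ge1+2\eta$ for all such $j$. Let $\tau$ be the end of the first failed round, or the end of round $N-1$ if none fails.

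The representation (8) is always available. In round 0, equation (2) and full rank allow $t_c=b\omega_c+O(n_1)>0$, and we use this choice. After a successful round, (6) and (7) apply once $k_0$ is large.

**Its cost.** Given the past, round $k$ is a deterministic walk of length $O(n_k)$. Its mean active increment differs from (8) by $O(1)$. By Hoeffding's inequality and (7), it fails with probability at most $K\exp(-ce^{2s_k})$. This also covers the extra requirement in round 0, which fails with probability at most $Ke^{-cb}$.

After a successful round 0, only $o(b)$ further steps are taken, so the inactive coordinates stay above $b$. Thus $|x_\tau|+|(b\mathbf 1-S_\tau)_+|$ is at most $Kn_k$ on failure in round $k$, and at most $K$ if no round fails. Its expectation is bounded by
$$K+K\sum_{k<N}\exp\big(2^{s_k}+2s_k-ce^{2s_k}\big)=O(1).$$
Since $D_\tau\le\gamma N+K$, Lemma 2 proves the upper bound. The last assertion of (a) follows from Lemma 1 and (5). □

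### A.3 A weighted delocalization estimate

Individual edges may have zero variance, and our stages have random lengths. The next estimate allows both.

**Lemma 9.** *Let $M$ be a martingale with arbitrary initial value, increments bounded by one, and conditional increment variances $\varsigma_t$. Put $g(s,x)=s/(s+x^2/8)$. For every integer $H\ge1$ and stopping time $\theta\le H-1$,*
$$\mathbb E\left[g(H-\theta,M_\theta)\exp\Big(\frac18\sum_{t=1}^{\theta}\frac{\varsigma_t}{H-t+1}\Big)\right]\le K,$$
*where $K$ is universal.*

*Proof.* Differentiation gives
$$g_s=\frac gs(1-g),\qquad g_{xx}=\frac gs\Big(g(1-g)-\frac g4\Big).$$
Since $0<g\le1$, for every $\varsigma\in[0,1]$ we have
$$-g_s+\frac\varsigma2g_{xx}\le-\frac gs\Big(\frac{1-g}2+\frac{\varsigma g}8\Big)\le-\frac{\varsigma g}{8s}.$$
For $s\ge1$, we also have $|g_s|\le g/s$, $|g_x|\le g/\sqrt s$, and $|g_{ss}|+|g_{sx}|+|g_{xxx}|\le Kgs^{-3/2}$. In particular, for $s\ge2$, the function $g$ varies by a bounded factor on $[s-1,s]\times[x-1,x+1]$. Taylor's formula with $s=H-t+1$ therefore gives
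$$\mathbb E[g(s-1,M_t)\mid\mathcal F_{t-1}]\le g(s,M_{t-1})\exp\Big(-\frac{\varsigma_t}{8s}+Ks^{-3/2}\Big).$$
Dividing by the product of these predictable exponential factors produces a nonnegative supermartingale that starts at most at one. Apply optional stopping and use $\sum_ss^{-3/2}<\infty$. □

### A.4 Proof of Theorem 4(b)

Fix any policy with $\mathbb ET<\infty$, and continue it arbitrarily after $T$. Define $\ell$, $N$ and $s_k$ as before, but now put
$$n_k=\exp(2^{s_k}-2s_k),\qquad \sigma_k=\inf\{t:y_t\le n_k\}.$$
For large $k_0$, the scales decrease and exceed any prescribed constant. For $k<N$ they also satisfy
$$n_{k+1}^2/n_k=e^{4-2s_k},\qquad n_k^{3/4}\le n_{k+1}^2\le n_k,\qquad n_{k+1}\ge\gamma(N-k). \tag{9}$$
Since $n_0<b$ and $y_T\le0$, we have $\sigma_k\le T$ and $y_{\sigma_k}=n_k+O(1)$.

For $0\le k<N$, *stage $k$* is the walk from time $\sigma_k$ to time $\sigma_{k+1}$. Call it *costly* if its slack is at least $n_{k+1}$ or if $|x_{\sigma_{k+1}}|\ge An_{k+1}$. Call it *lucky* if it is neither costly nor spanning. We first prove that, uniformly over policies,
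$$\mathbb P(\text{stage }k\text{ is lucky})\le Ke^{-cs_k}. \tag{10}$$

**Duration of a stage.** Condition on $\mathcal F_{\sigma_k}$ and restart time, $D$ and $\mathcal M$ at zero. Write $n=n_k$, $m=n_{k+1}$ and $H=\lceil n/C+2m^2\rceil$. Let $\theta$ be the duration of the stage. By Doob's inequality and (9), the event
$$\mathcal G=\Big\{\max_{t\le H}|\mathcal M_t|\le Cm^2/2\Big\}$$
fails with probability at most $Kn/m^4\le Kn^{-1/2}$.

Suppose $\mathcal G$ holds and the stage is not costly. For $t\le\theta$, equation (4) reads
$$Ct=n-y_t+D_t-\mathcal M_t+O(1),\qquad y_t\ge m-K,\quad D_t<m.$$
Taking $t=\theta\wedge H$ shows that $\theta<H$. Taking $t=\theta$ then gives $|\theta-n/C|\le m^2$. Hence
$$m^2\le H-\theta\le4m^2. \tag{11}$$

**The missing direction.** Fix a nonspanning family $F$. Take $v$ from (N), scaled so that
$$M_t=v^\top x_0-\sum_{u\le t}v^\top(X_u-d(E_u))_J$$
has increments bounded by one. Choose $\nu>0$ such that the variances of these increments sum to at least $\nu|c|$ around every cycle $c$ of $F$. If $F$ is empty, take $v=0$ and $\nu=1$.

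Let $\mathcal B_F$ be the event that $\mathcal G$ holds, the stage is lucky, and the family it meets is $F$. On $\mathcal B_F$, the stage has slack below $m$ and $|x_\theta|<Am$. Moreover, $v^\top d_c=0$ for all cycles of $F$. Applying Lemma 1 to the stage and to each of its terminal segments gives
$$|M_\theta|\le Km,\qquad \sum_{t=a}^\theta(\varsigma_t-\nu)\ge-Km\quad(1\le a\le\theta). \tag{12}$$

Put $w_t=1/(H-t+1)$ for $t\ge1$ and $w_0=0$. These weights increase. Summation by parts, together with (11) and (12), gives
$$\sum_{t=1}^\theta(\varsigma_t-\nu)w_t=\sum_{a=1}^\theta(w_a-w_{a-1})\sum_{t=a}^\theta(\varsigma_t-\nu)\ge-Kmw_\theta\ge-K.$$
Consequently, on $\mathcal B_F$,
$$\sum_{t=1}^\theta\varsigma_tw_t\ge\nu\log\frac n{m^2}-K,\qquad g(H-\theta,M_\theta)\ge c.$$
Lemma 9, applied at $\theta\wedge(H-1)$, yields $\mathbb P(\mathcal B_F)\le K(m^2/n)^{\nu/8}$. Sum over the finitely many families, add $\mathbb P(\mathcal G^c)$, and use (9). This proves (10).

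**Summing the stages.** Return to the original clock. By (10), the number $\Lambda$ of lucky stages has $\mathbb E\Lambda\le K$. Let $\kappa$ be the index of the first costly stage, with $\kappa=N$ if there is none.

At least $\kappa-\Lambda$ of the first $\kappa$ stages are spanning. A spanning walk remains spanning when extended, so the other stages can be absorbed into these. Lemma 1 gives
$$D_{\sigma_\kappa}\ge\gamma(\kappa-\Lambda-|\mathcal Z|).$$
For $k<N$, the event $\{\kappa=k\}$ belongs to $\mathcal F_{\sigma_{k+1}}$. On it, either stage $k$ has slack at least $n_{k+1}$, or Lemma 3 applies at $\sigma_{k+1}$. By (9),
$$\mathbb E[U+D_T-D_{\sigma_k};\ \kappa=k]\ge n_{k+1}\mathbb P(\kappa=k)\ge\gamma(N-k)\mathbb P(\kappa=k).$$
Adding these bounds gives $\mathbb E[U+D_T]\ge\gamma N-K$. Equation (5) and part (a) complete the proof. □

### A.5 Proof of Theorem 4(c)

Executing $bw^\circ/C$ and applying Lemma 2 gives $\mathcal E(b)=O(\sqrt b)$ for every system.

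**No silent optimal flow.** For each $b$, take a policy with $\mathbb ET\le V(b)+1$, and let $f$ be its vector of expected edge counts. Then $f$ conserves flow up to $O(1)$, $\mathbf Df\ge b\mathbf 1$, and $\mathbf 1^\top f=b/C+O(\sqrt b)$. Every limit point of $f/\mathbb ET$ is therefore an optimal flow. By compactness and the hypothesis, the martingale $M_t=\sum_{s\le t}P(X_s-d(E_s))_J$ satisfies, for large $b$,
$$\mathbb E|M_T|^2=\sum_ef_e\,\mathbb E|P(X_e-d(e))_J|^2\ge cb.$$

Equations (4) and (5), with $\mathbb E\mathcal M_T^2\le Kb$, give $\mathbb E|T-b/C|=O(\sqrt b)$. Thus $\tau=T\wedge\lceil2b/C\rceil$ satisfies $\mathbb E(T-\tau)=O(\sqrt b)$, and so $\mathbb E|M_\tau|^2\ge cb/2$. Burkholder's inequality gives $\mathbb E|M_\tau|^4\le Kb^2$. By the inequalities of Jensen and Hölder,
$$\mathbb E|M_T|\ge\mathbb E|M_\tau|\ge\frac{(\mathbb E|M_\tau|^2)^{3/2}}{(\mathbb E|M_\tau|^4)^{1/2}}\ge c'\sqrt b.$$
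The projection $P$ annihilates $\mathbf 1_J$ and every $d_c$. Lemma 1 therefore gives $|M_T|\le K(1+U+D_T)$, and (5) proves the lower bound.

**A silent optimal flow $w$.** There is $\varepsilon>0$ with the following property. If $M\in\mathbb R^r$, $M_J\in\mathcal L$ and $|M|\le\varepsilon a$, then some nonnegative critical circulation $f$ satisfies
$$\mathbf Df\ge a\mathbf 1-M,\qquad C\mathbf 1^\top f=a-\lambda^\top M. \tag{13}$$
Indeed, subtract from $aw^\circ/C$ a signed critical circulation of size $O(|M|)$ with active drift $M_J$. The strict inequalities in (1) preserve nonnegativity and the inactive constraints. Zero slack gives the equality.

Put $a_k=(1-\zeta)^kb$. In round $k\ge0$, execute $(a_k-a_{k+1})w/C$. Let $M_k\in\mathbb R^r$ be the sum of the centered increments on silent edges in the first $k$ rounds. Then $(M_k)_J\in\mathcal L$, and after these rounds
$$b\mathbf 1-S\le a_k\mathbf 1-M_k+Kk\mathbf 1.$$
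Stop at the first $\kappa$ with $|M_\kappa|\ge\varepsilon a_\kappa/2$ or $a_\kappa\le a_*$. Since $|M_{k+1}-M_k|\le K(\zeta a_k+1)$, a small constant $\zeta$ and a large constant $a_*$ ensure $|M_\kappa|\le\varepsilon a_\kappa$. Also $\kappa=O(\log b)$, $\mathbb EM_\kappa=0$, and
$$\mathbb Ea_\kappa\le a_*+2\,\mathbb E|M_\kappa|/\varepsilon=O(\sqrt b).$$

Now execute the circulation (13) for $(a_\kappa,M_\kappa)$. The expected total time is $b/C+O(\log b)$. The expected positive deficit is $O(\mathbb E\sqrt{a_\kappa}+\log b)=O(b^{1/4})$. Lemma 2 finishes the proof. □

## B PROOF OF THE TOLL/LEAK HIERARCHY

In this appendix $x_t$ denotes the first $2k$ deficit coordinates. We identify $\mathbb R^s$ with the span of the first $s$ coordinate vectors. Constants may depend on $k$.

### B.1 First-order structure

The drifts of $a_1,\dots,a_{2k}$ form a basis of $\mathbb R^{2k}$, and each has coordinate sum $3d$. Put $w_{2k+1}=0$ and
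$$w_s=\frac{1-w_{s+1}}2\quad(3\le s\le2k),\qquad w_2=\frac{1-2w_3}3,\qquad w_1=\frac{1+w_3}3.$$
Then $w_1,\dots,w_{2k}$ are positive and $\sum_sw_sd(a_s)=d\mathbf 1$. Split each bridge weight equally between its two edges and normalize. With uniform $\lambda$ and $h=0$, this gives an optimal pair satisfying (1) for Toll, with $C=3d/(2k)$. Only $g_k$ is noncritical.

For Leak, split $\lambda_{2k}$ equally between the last two alternatives. Every edge is then tight. A small mass on $g_k$ can be compensated by perturbing the positive weights $w_s$, so (1) again holds. Here $\mathcal L=\{x:x_{2k}=x_{2k+1}\}$.

### B.2 Upper bounds

A *routine on $\mathbb R^s$ with accuracy $f$* takes a scale $n\ge1$ and an input $y\in\mathbb R^s$ with $|y|\le n$. It starts and ends at $z_0$ and has expected duration $O(n)$. It may designate some steps as uncounted. The increments of its counted steps sum to
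$$u(n)+y+e,\qquad \|e\|_p\le K_pf(n)\quad\text{for every }1\le p<\infty.$$
Here $u(n),e\in\mathbb R^s$, the vector $u(n)=O(n)$ depends only on $n$, and $\|\cdot\|_p$ is the $L^p$ norm. We use two operations on routines.

**Extension.** For $s\ge3$, a routine on $\mathbb R^{s-1}$ with accuracy 1 extends to one on $\mathbb R^s$ with accuracy 1.

Put $\mu=\mathbf e_s+\mathbf e_{s-1}/2$. Travel to $a_s$, repeat it until its increments in coordinate $s$ first total at least $2n+y_s$, and return to $z_0$. A bridge experiment is repeated by shuttling. Leave the $O(1)$ travel steps uncounted.

By Hoeffding's inequality, the passage time is $O(n)$ in every $L^p$. The counted displacement is $(2n+y_s)\mu+\xi+O(1)$, where $\xi\in\mathbb R^{s-1}$ is a stopped centered random walk. Burkholder's inequality gives $\|\xi\|_p=O(\sqrt n)$. Now call the old routine at scale $4n$ with input $y-y_s\mu-\xi\mathbf 1\{|\xi|\le n\}$. The new deterministic vector is $2n\mu+u(4n)$. The new error is bounded in every $L^p$, because
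$$\|\xi\mathbf 1\{|\xi|>n\}\|_p\le\|\xi\|_{2p}^2/n=O(1).$$

**Iteration.** A routine with accuracy $1+\alpha_j$ yields one with accuracy 1, using $O(1+\alpha_{j+1}(n))$ calls.

Put $\psi=(1+\alpha_j)^{3/2}$. For large $n$ we have $\psi(n)\le n^{4/5}$, and therefore $\psi^{\circ3}(n)\le(1+\alpha_j(n))^{24/25}$. Choose $n_*$ so that $\psi(n)\le n/2$ and $\psi^{\circ3}(n)\le\alpha_j(n)$ for all $n>n_*$. Set $n_0=n$ and $n_{i+1}=\psi(n_i)$, and let $I$ be the first index with $n_I\le n_*$. Then $I=O(1+\alpha_{j+1}(n))$.

For $i<I$, call the routine at scale $n_i$ with input $y_i$, producing an error $e_i$. Take $y_0=y$ and $y_{i+1}=-e_i\mathbf 1\{|e_i|\le n_{i+1}\}$. The total displacement is
$$\sum_{i<I}u(n_i)+y+\sum_{i<I}e_i\mathbf 1\{|e_i|>n_{i+1}\}-y_I.$$
Here $|y_I|\le n_*$ and
$$\|e_i\mathbf 1\{|e_i|>n_{i+1}\}\|_p\le\|e_i\|_{6p}^6/n_{i+1}^5\le K_p'/n_{i+1}.$$
The scales at least halve and remain at least one. Hence the errors have bounded sum in $L^p$, and $\sum_in_i\le2n$.

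**Induction.** We claim that for $1\le j\le k$ there is a routine on $\mathbb R^{2j}$ with accuracy 1 and the following properties. It stays in $\{z_0,\dots,z_j\}$, its uncounted steps are exactly its crossings of $g_j$, and there are always at most $K(1+\alpha_j(n))$ of these.

For $j=1$, write $(3n,3n)+y$ as a nonnegative combination of the drifts of $a_1$ and $a_2$, and run the two loops for the rounded times. This has accuracy $1+\alpha_0$ and crosses $g_1$ twice. Iteration proves the claim.

For $j\ge2$, extend the preceding routine twice, to $\mathbb R^{2j}$. The uncounted steps are two crossings of $g_j$ and $O(1+\alpha_{j-1}(16n))$ crossings of $g_1,\dots,g_{j-1}$. The latter have bounded increments in $\mathbb R^{2j}$. Also $\alpha_{j-1}(16n)\le1+\alpha_{j-1}(n)$ for $n\ge16$. Counting these steps therefore gives a routine with accuracy $1+\alpha_{j-1}$ that crosses $g_j$ twice. Iteration again proves the claim.

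**Toll.** Put $n=b^{2/3}$. For large $b$, the vector $b\mathbf 1-u(n)$ is the drift of a nonnegative circulation on $a_1,\dots,a_{2k}$. Execute it and return to $z_0$. Its error $e$ has $\mathbb E|e|^4=O(b^2)$, so $\mathbb E[|e|;|e|>n]=O(1)$. Call the level-$k$ routine at scale $n$ with input $-e\mathbf 1\{|e|\le n\}$. The total slack and the expected final error are both $O(\alpha_k(b))$. Apply Lemma 2.

**Leak.** Count the crossings of $g_k$ as well. The level-$k$ routine then has accuracy $1+\alpha_k$ in the first $2k$ coordinates. One more iteration restores accuracy 1. The number of crossings of $g_k$ is at most
$$K\sum_i(1+\alpha_k(n_i))\le K'(1+\alpha_k(n)+\sqrt{n_1})=O(1+\alpha_k(n)).$$
Use this routine in the policy just described. The first $2k$ coordinates end within $O(1)$ of $b$ in mean absolute error, and no slack is incurred. The difference $Y=S^{2k}-S^{2k+1}$ changes only on $g_k$, by bounded centered increments. Its final mean absolute value is $O(\sqrt{\alpha_k(b)})$. Apply Lemma 2.

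### B.3 Lower bounds

Each $a_s$ changes two coordinates, independently and with positive drifts. Let $W_t\in\mathbb R^2$ be the sum of its first $t$ increments. Uniformly in $y\in\mathbb R^2$ and $q\ge1$,
$$\mathbb P(|W_t-y|\le q\text{ for some }t\ge q^8)\le K/q^2. \tag{14}$$
To see this, note that the first coordinate visits any interval of length $2q$ at most $Kq$ times in expectation, by the strong Markov property and Hoeffding's inequality. At each $t\ge q^8$, the Berry–Esseen theorem bounds the probability that the second lies in such an interval by $Kq/q^4$. Independence and a union bound give (14).

Let $q_*$ be a large constant, and let $G_j$ be the subgraph induced by $z_0,\dots,z_j$.

**Lemma 10.** *For $0\le j<k$ and $q\ge q_*$, there is a number $\Phi_j(q)\ge q^9$ such that:*

1. *From any state of $G_j$ and any deficit with $|x|\ge\Phi_j(q)$, every policy reaches $|x|\le q$ without leaving $G_j$ with probability at most $1/q$.*
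2. *$\alpha_j(\Phi_j(q)+L)\le q^9$.*

*Proof.* A single loop needs at least $q^8$ steps to move from $|x|\ge q^9$ to $|x|\le q$. By (14), it does so with probability at most $1/q$. This holds for every loop, and proves the case $j=0$ with $\Phi_0(q)=q^9$.

Suppose the lemma holds for $j-1$, where $1\le j\le k$. Given $q_0\ge q_*$, define $q_{i+1}=\Phi_{j-1}(q_i)+L$. One application of $\alpha_{j-1}$ takes $q_{i+1}$ to at most $q_i^9$. Four more take it to at most $q_i$, since $\alpha_{j-1}\le\alpha_0$. Hence
$$\alpha_j(q_i)\le5i+\sqrt{q_0}. \tag{15}$$

Start in $G_j$ with $|x|\ge q_N$, and let $\sigma_i$ be the first time that $|x|\le q_i$. Call $i<N$ *exceptional* if $\sigma_i<\infty$, the walk stays in $G_j$ until $\sigma_i$, and it does not cross $g_j$ during $(\sigma_{i+1},\sigma_i]$. At time $\sigma_{i+1}$ we have $|x|\ge\Phi_{j-1}(q_i)$. A walk in $G_j$ that avoids $g_j$ either stays in $G_{j-1}$ or uses only the loop at $z_j$. Thus $i$ is exceptional with probability at most $1/q_i$. The number $\Lambda$ of exceptional indices satisfies
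$$\mathbb E\Lambda\le2/q_0. \tag{16}$$

Now let $j<k$. Take $q_0=q^2$, $N=\lceil q^8\rceil$ and $\Phi_j(q)=q_N$. If the walk reaches $|x|\le q$ inside $G_j$ with $\Lambda=0$, it has crossed $g_j$ at least $q^8$ times. Within $G_j$, only this bridge changes coordinates $2j+1$ and $2j+2$. By (14) and (16), the probability in part 1 is at most $(K+2)/q^2\le1/q$. Since $q_N+L\le q_{N+1}$, equation (15) gives
$$\alpha_j(\Phi_j(q)+L)\le5(N+1)+q\le q^9.\qquad\square$$

Use (15) and (16) with $j=k$ and $q_0=q_*$. Let $N$ be the largest index with $q_N\le b$. Then $\alpha_k(b)\le5N+K$.

Take a policy with $\mathbb ET\le V(b)+1$, and let $R$ count its crossings of $g_k$ up to time $T$. At most $|x_T|$ indices have $q_i<|x_T|$. Every other index $i<N$ has $\sigma_i\le T$, so it is exceptional or contributes a crossing. Therefore
$$R+|x_T|+\Lambda\ge N,\qquad \mathbb E\Lambda=O(1). \tag{17}$$

In Toll, $D_T=CR$ and $|x_T|\le KU$. Equations (5) and (17) give $\mathcal E(b)\ge cN-K$, as required.

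In Leak, the upper bound and (5) give $\mathbb EU=O(\sqrt N)$. By (17) and Markov's inequality, $\mathbb P(R\ge N/2)\to1$. Let $\tau$ be the earlier of $T$ and the time of the $\lfloor N/2\rfloor$th crossing. With probability tending to one, $Y_\tau$ equals a sum of $\lfloor N/2\rfloor$ i.i.d. centered nondegenerate variables. Optional stopping, Jensen's inequality and the central limit theorem give
$$K\,\mathbb EU\ge\mathbb E|Y_T|\ge\mathbb E|Y_\tau|\ge c\sqrt N.$$
Equation (5) completes the proof of Theorem 7. □

## C FIXED-CONFIDENCE TRANSLATION

We follow the argument for equation (1) of Peng & Cheng (2026), using tours of $G$ in place of a repeatable menu. Put $B=\log(1/\delta)$.

Consider a $\delta$-correct test with $\mathbb E\tau<\infty$. Let $\mathcal A$ be the event that it declares the fixed true hypothesis. For $u\ge0$, change of measure gives
$$\mathbb P(\mathcal A,\ S_\tau^j\le B-u)\le e^{B-u}\,\mathbb P_j(\mathcal A)\le e^{-u},\qquad \mathbb P(S^j_\tau\le-u)\le e^{-u}.$$
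Hence $\mathbb E(B-S_\tau^j)_+\le2+\delta B\le3$. Lemma 2 yields $V(B)\le\mathbb E\tau+O(1)$.

Conversely, take a policy within one step of optimal for threshold $B+\log2$, and run it for at most $\lceil B^2\rceil$ steps. If it certifies, declare the fixed hypothesis. Under any alternative this has probability at most $\delta/2$, by change of measure. Otherwise, make $\lceil KB\rceil$ fresh tours through all edges and decide by maximum likelihood on the new data. For large $K$, Hoeffding's inequality bounds the error of this decision by $\delta/2$ under every hypothesis.

Under the true hypothesis, Markov's inequality shows that the second phase occurs with probability $O(1/B)$. Thus $V^{\rm fc}(\delta)\le V(B+\log2)+O(1)$. By Lemma 2, this is at most $V(B)+O(1)$. □
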